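Claude

*Autonomous unpublished manuscript*

# A short proof of the oracle inequality for the state learner

**Abstract**

In survival analysis, the state learner of Munch and Gerds selects models for the event hazards and the censoring hazard by cross-validating an integrated Brier score. Its main guarantee is a finite sample oracle inequality, which was derived from a general cross-validation theorem that rests on Bernstein's inequality. We give a direct proof from Jensen's inequality and two elementary bounds on the exponential function. The idea is to bound the bias of cross-validation for an arbitrary data-dependent choice of learner. Such bounds can be added over folds, times and states, so it is enough to treat one binary outcome and one hold-out sample. The resulting remainder term is less than one sixth of the original one.

## 1 Introduction

A discrete super learner chooses from a finite library the learner with the smallest cross-validated loss [van der Laan et al., 2007]. The usual justification for this rule is an oracle inequality, which compares it with the choice we would make if we knew the distribution of the data [Dudoit and van der Laan, 2005, van der Vaart et al., 2006]. The state learner [Munch and Gerds, 2023] is a super learner for right-censored data with competing risks. It counts censoring as an observed state, so that its loss can be computed without censoring weights.

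Our subject is the main theoretical result about the state learner, the oracle inequality in Corollary 5.2 of Munch and Gerds [2023]. Their proof bounds the second moment of the integrated excess loss, constructs a Bernstein pair, and then applies Theorem 2.3 of van der Vaart et al. [2006], which does the probabilistic work. The loss involves a whole multi-state process, the training samples overlap, and both the selected learner and the oracle depend on every fold.

In this article we show that none of these features calls for a concentration inequality. We forget how the learner was chosen and bound the bias of its cross-validated loss for every possible selection rule. This bound is linear in the loss and the risk. It can therefore be proved for one fold, one time and one state, and then summed. Applying it to the state learner and to the oracle gives the oracle inequality with a smaller constant. The exponential moment calculation that we use for a single binary outcome is classical [Zhang, 2006, Boucheron et al., 2013], and we carry it out in full.

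Section 2 fixes the notation and Section 3 recalls the state learner. The results are stated in Section 4. In Section 5 we compare the proof with earlier ones and describe its scope. The proof itself is in Appendix A.

## 2 Notation and framework

An observation is $O=(\tilde T,\tilde D,X)\sim P_0$. Here $X\in\mathcal X$ is a vector of covariates with distribution $H_0$, and $\tilde T$ is the smaller of an event time and a censoring time. The variable $\tilde D$ is the cause of the event, 1 or 2, if the event is observed, and is 0 otherwise. For a horizon $\tau<\infty$, the observed state at time $t\in[0,\tau]$ is

$$
\eta(t)=\begin{cases}0 & \text{if } \tilde T>t,\\ \tilde D & \text{if } \tilde T\le t \text{ and } \tilde D\in\{1,2\},\\ 3 & \text{if } \tilde T\le t \text{ and } \tilde D=0.\end{cases}
$$

The target of estimation is $F_0(t,j,x)=P_0(\eta(t)=j\mid X=x)$. For a function $F$ of $(t,j,x)$, the integrated Brier score and the associated norm are given by

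$$
\bar B_\tau(F,O)=\sum_{j=0}^3\int_0^\tau\big(F(t,j,X)-\mathbb 1\{\eta(t)=j\}\big)^2\,\mathrm dt,
\qquad
\|F\|_{P_0}^2=\sum_{j=0}^3\int_0^\tau\!\!\int_{\mathcal X}F(t,j,x)^2\,H_0(\mathrm dx)\,\mathrm dt .
$$

The data set $\mathcal D_n$ consists of $n$ independent observations from $P_0$. It is split, independently of the observed values, into $K\ge2$ folds $\mathcal D_n^1,\dots,\mathcal D_n^K$ of size $n/K$. The $k$th training sample is $\mathcal D_n^{-k}=\mathcal D_n\setminus\mathcal D_n^k$. (Munch and Gerds also assume equal folds but print $|\mathcal D_n^{-k}|=n/K$. Read literally, that is the special case $K=2$.) We write $P_0[g]=\int g\,\mathrm dP_0$ for the mean over a new observation and $\mathbb E$ for the expectation over the data.

## 3 The state learner

The state learner starts from three finite libraries, one for each cause-specific cumulative hazard and one for the cumulative hazard of censoring. Take one learner from each library, let $A_1,A_2,A_3$ be the cumulative hazards they return on a data set $\mathcal D$, and put $A=A_1+A_2+A_3$. The triple defines a learner $\varphi$ of $F_0$ by

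$$
\varphi(\mathcal D)(t,j,x)=\int_0^te^{-A(s\mid x)}A_j(\mathrm ds\mid x)\quad(j=1,2,3),
\qquad
\varphi(\mathcal D)(t,0,x)=1-\sum_{j=1}^3\varphi(\mathcal D)(t,j,x).
$$

Let $\mathcal F_n$ be the library of all such learners, which as usual are taken to be jointly measurable. Their predictions lie in $[0,1]$, because $\int_0^te^{-A}\,\mathrm dA\le\int_0^\infty e^{-u}\,\mathrm du=1$ for any nondecreasing right-continuous $A$ starting at zero. Nothing else about their form will be used.

The cross-validated loss and its population counterpart are

$$
\hat R_n(\varphi)=\frac1n\sum_{k=1}^K\sum_{O_i\in\mathcal D_n^k}\bar B_\tau\big(\varphi(\mathcal D_n^{-k}),O_i\big),
\qquad
\tilde R_n(\varphi)=\frac1K\sum_{k=1}^KP_0\big[\bar B_\tau\big(\varphi(\mathcal D_n^{-k}),\cdot\big)\big].
$$

The discrete state learner $\hat\varphi_n$ minimizes $\hat R_n$ over $\mathcal F_n$, and the oracle $\tilde\varphi_n$ minimizes $\tilde R_n$.

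Data sets are unordered and ties are broken by a fixed ordering of the library, so neither choice depends on how the folds are numbered. This convention serves only to pass from an average over folds to a single fold, a step that is implicit in the original proof.

## 4 Theoretical results for the state learner

The oracle inequality takes the following form.

**Theorem 4.1.** *For every $P_0$, every $n$ divisible by $K$, every $k\in\{1,\dots,K\}$ and every $\delta>0$,*

$$
\begin{aligned}
\mathbb E\big[\|\hat\varphi_n(\mathcal D_n^{-k})-F_0\|_{P_0}^2\big]
\le{}&(1+2\delta)\,\mathbb E\big[\|\tilde\varphi_n(\mathcal D_n^{-k})-F_0\|_{P_0}^2\big]\\
&+(1+\delta)\,16K\tau\Big(2+\frac2\delta\Big)\frac{\log|\mathcal F_n|}{n}.
\end{aligned}
$$

*The same holds with any fixed $\varphi\in\mathcal F_n$ in place of $\tilde\varphi_n$.*

*Proof.* Given in Appendix A. □

Corollary 5.2 of Munch and Gerds [2023] is this inequality with $13+12/\delta$ in place of $2+2/\delta$ and $\log(1+|\mathcal F_n|)$ in place of $\log|\mathcal F_n|$. It therefore follows from Theorem 4.1 for all values of the parameters. So do the rates in their Corollary 5.3.

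**Corollary 4.2.** *Suppose that $|\mathcal F_n|$ grows at most polynomially, that $K$ is fixed, and that some sequence $\varphi_n\in\mathcal F_n$ has $\mathbb E[\|\varphi_n(\mathcal D_n^{-k})-F_0\|_{P_0}^2]=O(n^{-\alpha})$. Then $\mathbb E[\|\hat\varphi_n(\mathcal D_n^{-k})-F_0\|_{P_0}^2]$ is $O(n^{-1}\log n)$ if $\alpha=1$, and is $O(n^{-\alpha})$ if $\alpha<1$.*

*Proof.* Given in Appendix A. □

## 5 Discussion

We have reduced the oracle inequality to a calculation for one binary outcome. We now explain which steps of earlier proofs this removes, and which ideas it borrows.

### 5.1 Existing proofs of oracle inequalities for cross-validation

The theorem of van der Vaart et al. [2006] depends on a maximal inequality for shifted empirical processes, which is in turn derived from Bernstein's inequality. It is more general than Theorem 4.1 and covers unbounded losses. For bounded quadratic loss, Györfi et al. [2002, Chapter 7] treat a single split and Dudoit and van der Laan [2005] treat general cross-validation. Both apply Bernstein's inequality, take a union bound and integrate the tail. Our final comparison, which bounds the empirical loss from below at the selected learner and from above at the oracle, follows this line of work.

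The shortest earlier argument that we know is that of Blanchard and Massart [2006, Theorem 1]. It has four ingredients:

1. a second moment bound for the whole excess loss, which must be verified in each application;
2. Bernstein's inequality, which is quoted, together with a union bound;
3. a convex conjugate inequality to remove the resulting square roots;
4. integration of the tail bound.

It concerns a single split and uses that the oracle is fixed given the training sample. That fails for $\tilde\varphi_n$, so Theorem 4.1 would need a further step. Mitchell and van de Geer [2009], also for a single split, replace the tail integration by Jensen's inequality. They retain Bernstein's bound on the exponential moment and work with a normalized empirical process.

In Appendix A, the first ingredient shrinks to the remark that $|f+p-2y|\le2$ for $f,p,y\in[0,1]$. No second moment of the integrated loss is ever computed. The second is replaced by a one-line Taylor bound and a sum over the library. The third and fourth disappear, because the exponent is determined by $\delta$ and is never optimized, and no tail probability is formed. The dependence of the oracle on all folds needs no separate treatment, since the oracle is just another selection rule.

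The device in equation (3) below is the standard way to bound an expected maximum [Boucheron et al., 2013, Section 2.5]. Using it with a compensating term that depends on the candidate is familiar from information-theoretic risk bounds [Zhang, 2006]. Bounding the bias of a statistic under an arbitrary selection rule is the point of view of Russo and Zou [2016]. We claim none of these ideas. Our contribution is to apply them before summing over folds, times and states. This is allowed because they do not require the chosen learner to minimize the loss under study.

### 5.2 Scope of the argument

The proof applies to any finite library with predictions in $[0,1]$, including learners that estimate $F_0$ directly. It does not use independent censoring, positivity or continuity of the hazards. Randomized learners are covered by attaching independent, identically distributed seeds to the training samples.

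The price of working state by state is a remainder proportional to the number of states, and we do not claim that the constant is optimal. Like the original inequality, Theorem 4.1 concerns the estimate of $F_0$ fitted on a training sample. It does not address the individual hazards or the learner refitted on all the data.

## A Proofs of the theoretical results

For $\varphi\in\mathcal F_n$, define the excess risk and its cross-validated estimate by

$$
\mathcal E(\varphi)=\frac1K\sum_{k=1}^K\|\varphi(\mathcal D_n^{-k})-F_0\|_{P_0}^2,
\qquad
\hat{\mathcal E}(\varphi)=\hat R_n(\varphi)-\frac1n\sum_{i=1}^n\bar B_\tau(F_0,O_i),
$$

and put $c=4K\tau\log|\mathcal F_n|/n$.

**Lemma A.1.** *Let $\psi\in\mathcal F_n$ be any measurable choice of learner, possibly depending on all the data. For $|\lambda|\le1$,*

$$
\lambda\,\mathbb E[\hat{\mathcal E}(\psi)]\le(\lambda+4\lambda^2)\,\mathbb E[\mathcal E(\psi)]+c .
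$$

*Proof.* Fix a fold $k$, a time $t$ and a state $j$. Given $\mathcal D_n^{-k}$, consider the following functions of an observation $O$: the outcome $Y=\mathbb 1\{\eta(t)=j\}$, its conditional mean $p=F_0(t,j,X)$, the prediction $f_\varphi=\varphi(\mathcal D_n^{-k})(t,j,X)$, and the excess loss

$$
Z_\varphi=(f_\varphi-Y)^2-(p-Y)^2=(f_\varphi-p)(f_\varphi+p-2Y). \tag{1}
$$

Let $r_\varphi=P_0[(f_\varphi-p)^2]$. The first form in (1) shows that $|Z_\varphi|\le1$. The last factor in (1) has conditional mean $f_\varphi-p$ given $X$ and absolute value at most 2, so $P_0[Z_\varphi]=r_\varphi$ and $P_0[Z_\varphi^2]\le4r_\varphi$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and $1+x\le e^x$ for all $x$,

$$
P_0\big[e^{\lambda Z_\varphi}\big]\le1+(\lambda+4\lambda^2)r_\varphi\le e^{(\lambda+4\lambda^2)r_\varphi}. \tag{2}
$$

Given $\mathcal D_n^{-k}$, the observations in $\mathcal D_n^k$ are independent with distribution $P_0$. By (2), the sum

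$$
S_\varphi=\sum_{O_i\in\mathcal D_n^k}\big\{\lambda Z_\varphi(O_i)-(\lambda+4\lambda^2)r_\varphi\big\}
$$

therefore satisfies $\mathbb E[e^{S_\varphi}]\le1$ for each fixed $\varphi$. However $\psi$ is chosen, $e^{S_\psi}$ is one of the positive terms $e^{S_\varphi}$, so Jensen's inequality gives

$$
\mathbb E[S_\psi]\le\log\mathbb E\big[e^{S_\psi}\big]\le\log\sum_{\varphi\in\mathcal F_n}\mathbb E\big[e^{S_\varphi}\big]\le\log|\mathcal F_n|. \tag{3}
$$

Now let $k$, $t$ and $j$ vary. By the definitions of $\bar B_\tau$ and $\|\cdot\|_{P_0}$,

$$
\frac1n\sum_{k=1}^K\sum_{j=0}^3\int_0^\tau S_\psi\,\mathrm dt=\lambda\hat{\mathcal E}(\psi)-(\lambda+4\lambda^2)\mathcal E(\psi).
$$

The integrand is bounded, so by Fubini's theorem and (3) the left side has expectation at most $c$. □

*Proof of Theorem 4.1.* Let $\psi$ be the oracle $\tilde\varphi_n$ or a fixed learner, and put $\lambda=\delta/\{4(1+\delta)\}$. As $\hat{\mathcal E}-\hat R_n$ does not depend on the learner, $\hat\varphi_n$ minimizes $\hat{\mathcal E}$. Lemma A.1, applied to $\hat\varphi_n$ with $-\lambda$ and to $\psi$ with $\lambda$, gives

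$$
(1-4\lambda)\,\mathbb E[\mathcal E(\hat\varphi_n)]-\frac c\lambda
\;\le\;\mathbb E[\hat{\mathcal E}(\hat\varphi_n)]
\;\le\;\mathbb E[\hat{\mathcal E}(\psi)]
\;\le\;(1+4\lambda)\,\mathbb E[\mathcal E(\psi)]+\frac c\lambda .
$$

Here $1-4\lambda=1/(1+\delta)$, $1+4\lambda=(1+2\delta)/(1+\delta)$ and $2/\lambda=4(2+2/\delta)$. Multiplying by $1+\delta$, we obtain

$$
\mathbb E[\mathcal E(\hat\varphi_n)]\le(1+2\delta)\,\mathbb E[\mathcal E(\psi)]+(1+\delta)\,16K\tau\Big(2+\frac2\delta\Big)\frac{\log|\mathcal F_n|}{n}. \tag{4}
$$

Permuting the folds preserves their joint distribution and leaves $\hat\varphi_n$ and $\psi$ unchanged. Hence the $K$ terms averaged in $\mathcal E(\hat\varphi_n)$ have a common expectation, as do those in $\mathcal E(\psi)$. Thus (4) is the stated inequality for each $k$. □

*Proof of Corollary 4.2.* Apply Theorem 4.1 with $\delta=1$ and the fixed learner $\varphi_n$. The bound is $O(n^{-\alpha})+O(n^{-1}\log n)$. □
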